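# Continuum Models for ε-Graphs with Strongly Fluctuating Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuum models for ε-graphs whose connectivity has no regularity. Consider a symmetric graph in a bounded Lipschitz domain of dimension $d\ge3$, with evenly spread vertices, edges of length $O(\varepsilon)$, and weights bounded above and, at short distances, below. We prove that its solution operator is within $O(\varepsilon)$, in $L^2$ operator norm, of that of a scalar diffusion equation. The coefficient depends on the graph, is constant on voxels of side comparable to $\varepsilon$, and has ellipticity bounds independent of $\varepsilon$. Reciprocal eigenvalues and reaction–diffusion dynamics at positive times agree to the same order. We then let the contrast of the connectivity density grow. For the large-sample energy on a planar disc, every symmetric conservative Markov generator with compact resolvent is a continuum limit if and only if the permitted contrast grows faster than $\sqrt{\log(1/\varepsilon)}$.

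## 1. Introduction

The spread of misfolded proteins through the brain is modelled both by diffusion on a weighted graph of brain regions [18] and by reaction–diffusion equations on the brain volume. The weights are measured, whereas the diffusion coefficient has to be inferred. One would like to know whether a given graph has any diffusion equation that reproduces its dynamics, and how accurately.

Yang, Lee, Calder and Hao [20] considered weights $\eta(d_g/\varepsilon)$, where $d_g$ is the path metric of a connectivity density $g$. For Lipschitz $g$, a fixed $C^{1,1}$ function and enough samples, they showed that the graph energy is within $O(\varepsilon)$ of the local energy with coefficient $\rho^2g^{-(d+2)}$. Their aim was to allow strong fluctuations of $g$, but their constant involves $\nabla g$. They left open whether solutions are close, and which continuum models describe anisotropic or nonlocal connectivity. We prove two theorems on these questions.

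* **Bounded contrast, $d\ge3$ (Theorem 3.1).** Every graph satisfying the size bounds of Assumption 2.1 has a uniformly elliptic scalar diffusion model with error $O(\varepsilon)$ in the solutions. The constant is uniform over all such graphs. The weights may be anisotropic, may oscillate at every scale, and need not come from a metric.
* **Growing contrast, $d=2$ (Theorem 4.1).** For the large-sample energy on a disc, scalar densities generate all symmetric conservative Markov dynamics with compact resolvent exactly when $\sup g/\inf g$ may grow faster than $\sqrt{\log(1/\varepsilon)}$.

Under size bounds alone, compactness theorems give local limits along subsequences, without a rate [1, 2]. Rates are known under smoothness [7], periodicity [16], or stationarity and mixing [3]. For arbitrary elliptic coefficients, numerical homogenization gives first-order models that interact over logarithmically many cells [14]. Gallistl and Peterseim [12] reduce these to local models under an a posteriori criterion. In three dimensions, networks can be imitated by conducting wires [8], but with contrast tending to infinity. In the plane, equicoercive diffusion energies have only local limits [6].

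The main difficulty in Theorem 3.1 is that wires of fixed contrast leak. The leakage has infinite range and does not vanish with $\varepsilon$. We show that near each point the solutions are almost determined by boundedly many numbers, and we store those numbers in auxiliary vertices. Any rapidly decaying leakage then equals a short-range interaction, up to a quadratically small error. A fixed point adjusts the wires to cancel that interaction.

Several ingredients are borrowed. The first reduction is a weak regularity argument in the style of [11]. The dimension bound adapts the Caccioppoli iteration of [4, 5, 9]. Correcting an approximate realization of a graph by a fixed point is an idea of Colin de Verdière [10]. The planar proof uses Moser's logarithmic estimate [15] and sector geometries like those of [17].

## 2. Weighted Graphs and Diffusion Operators

### 2.1. The ε-graph

Let $\Omega\subset\mathbb R^d$ be a bounded connected open Lipschitz set, $\rho$ a probability density on $\Omega$, and $0<\varepsilon\le1$. Let $\eta$ be continuous, nonincreasing, positive on $[0,1)$ and zero on $[1,\infty)$. Put $\sigma_\eta=\int\eta(|w|)w_1^2\,dw$. Vertices $x_1,\dots,x_n$ and symmetric weights $w_{ij}$ define
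$$L_nu(x_i)=\frac{2}{\sigma_\eta n\varepsilon^{d+2}}\sum_jw_{ij}\,(u(x_i)-u(x_j)).$$
The main example is $w_{ij}=\eta(d_g(x_i,x_j)/\varepsilon)$. Here $g$ is Borel, $0<\underline g:=\inf g\le\bar g:=\sup g<\infty$, and $d_g(x,y)$ is the infimum of $\int_\gamma g\,ds$ over piecewise $C^1$ curves in $\Omega$ from $x$ to $y$.

For a symmetric measurable kernel $W$, define
$$\mathcal E(u)=\frac1{2\varepsilon^{d+2}}\iint W(x,y)(u(x)-u(y))^2\rho(x)\rho(y)\,dx\,dy,$$
and let $L$ be the associated operator on $L^2(\rho)$. This covers two cases.

* Partition $\Omega$ into sets $U_i$ of $\rho$-mass $1/n$, and set $W=2w_{ij}/\sigma_\eta$ on $U_i\times U_j$. On functions constant on each $U_i$, the operator $L$ is $L_n$.
* For $W=2\eta(d_g/\varepsilon)/\sigma_\eta$, the form $\mathcal E$ is the large-sample energy $I_\varepsilon$ of [20].

For a scalar coefficient $D$, let $\mathcal L_D=-\rho^{-1}\nabla\cdot(D\nabla)$ with Neumann boundary conditions. Its energy is $\int D|\nabla u|^2dx$. We write $G$ and $G_D$ for the inverses of $L$ and $\mathcal L_D$ on mean-zero functions.

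### 2.2. Preliminaries

**Assumption 2.1.** For some $\Lambda\ge1$, we have $\Lambda^{-1}\le\rho\le\Lambda$ and
$$\Lambda^{-1}\mathbf 1_{|x-y|\le\varepsilon/\Lambda}\le W(x,y)\le\Lambda\,\mathbf 1_{|x-y|\le\Lambda\varepsilon}.$$

A graph satisfies this assumption if its weights obey bounds of the same form and each $U_i$ lies within a sufficiently small multiple of $\varepsilon$ of $x_i$. The weights $\eta(d_g/\varepsilon)$ obey such bounds, with constants that depend on $g$ only through $\underline g$ and $\bar g$.

For i.i.d. vertices and $d\ge3$, with probability $1-O(n^{-2})$ one can choose each $U_i$ within $C(\log n/n)^{1/d}$ of $x_i$ [13, Theorem 1.1]. The assumption therefore covers the whole range $\varepsilon\ge C'(\log n/n)^{1/d}$.

Write $B_r(x)=\{y\in\Omega:|y-x|<r\}$. We use two standard, scale-invariant properties of Lipschitz domains.

* For $x\in\Omega$ and $r\le\operatorname{diam}\Omega$, the set $B_r(x)$ contains a Euclidean ball of radius $r/C_\Omega$.
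* Points $x,y$ at distance at least $s$ from $\partial\Omega$ are joined by a curve of length at most $C_\Omega|x-y|$ that stays at distance at least $s/C_\Omega$ from $\partial\Omega$.

**Proposition 2.2.** *For $x\in\Omega$ and $0<s\le r\le\operatorname{diam}\Omega$,*
$$\inf_c\int_{B_r(x)}|u-c|^2\le\frac{Cr^2}{s^{d+2}}\iint_{y,y'\in B_{C_\Omega r}(x),\ |y-y'|\le s}(u(y)-u(y'))^2 .$$
*If $\Omega$ is convex, the ball need not be enlarged.*

*Proof.* On a convex set of diameter $O(r)$, split $[y,y']$ into $k\asymp r/s$ equal steps. Cauchy–Schwarz and a change of variables bound $\iint(u(y)-u(y'))^2$ by $k^{d+2}$ times the integral over pairs at distance at most $s$. Now divide by $|B_r(x)|$.

For $r$ below a fixed fraction of $\operatorname{diam}\Omega$, some set between $B_r(x)$ and $B_{C_\Omega r}(x)$ is uniformly bi-Lipschitz to a convex set. For larger $r$, chain finitely many overlapping sets of this kind. ∎

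## 3. Energy Approach for Bounded Contrast

**Theorem 3.1.** *Let $d\ge3$. There are $c,C>0$, depending only on $\Omega$ and $\Lambda$, with the following property. Whenever Assumption 2.1 holds, there is a scalar coefficient $D$, constant on each voxel of a grid of side $c\varepsilon$, such that $C^{-1}\le D\le C$ and*
$$\|G-G_D\|_{L^2(\rho)\to L^2(\rho)}\le C\varepsilon .$$

Thus the minimizers of the two energies with a mean-zero source $f$ differ by at most $C\varepsilon\|f\|$.

*The coefficient cannot always be $\rho^2g^{-(d+2)}$.* On a convex domain, let $1\le g\le2$, with $g=1$ on all segments between vertices and $g=2$ outside a set of tiny volume. The graph is the same as for $g\equiv1$. The formula, however, gives two solution operators that differ at order one.

*The order cannot be improved under Assumption 2.1.* On the unit cube, take the lattice graph whose $U_i$ are voxels of side $\varepsilon$, and let $f=\pm1$ on the two halves. By the discrete Poincaré inequality, a shift by $s\varepsilon$, $s<1$, in some coordinate direction changes $Gf$ by at least $c\sqrt s\,\varepsilon$ in $L^2$. It changes $G_Df$ by at most $Cs\varepsilon$. Taking $s$ small gives $\|G-G_D\|\ge c\varepsilon$.

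### 3.1. From the graph energy to a finite network

We may assume that $\varepsilon$ is small, since otherwise $D=1$ works. Until the end of the proof, take $\varepsilon/(10\Lambda)$ as the unit of length. Then $\operatorname{diam}\Omega\asymp\varepsilon^{-1}$, and the rescaled energy is $\frac12\iint W'(u(x)-u(y))^2\rho(x)\rho(y)$ with $W'=(10\Lambda)^{-d-2}W$.

Norms and means now refer to the degree measure
$$d\nu=\Big(\int W'(x,y)\rho(y)\,dy\Big)\rho(x)\,dx\asymp dx .$$
We have $\mathcal E(u)=\langle u,(I-P)u\rangle$, where $P$ is a self-adjoint Markov operator. Its kernel is bounded, has bounded range, and is bounded below for $|x-y|\le10$. For a quadratic form $\mathcal Q$ and mean-zero $f$, put
$$\mathcal Q^*(f)=\sup_v\{2\langle f,v\rangle-\mathcal Q(v)\}.$$

Choose a maximal $1$-separated set of *sites* in $\Omega$, with Voronoi *blocks* $Q_z$. Write $y\sim z$ if $|y-z|\le3$, and let $\mathsf d(y,z)\asymp|y-z|$ be the resulting graph distance. Set
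$$Q_z^+=\bigcup_{y\sim z}Q_y,\qquad \omega_z(v)=\int_{Q_z^+}|v-\bar v_z|\,d\nu ,$$
where $\bar v_z$ is the mean of $v$ on $Q_z$.

Let $K=P^2$ and $\mathcal K(u)=\langle u,(I-K)u\rangle$. The kernel of $K$ is at least some $c_1>0$ on each $Q_z^+\times Q_z^+$. Also
$$\langle u,(I+P)u\rangle\ge c\sum_z\iint_{Q_z\times Q_z}(u(x)+u(y))^2\ge c\|u\|^2 .$$
Since $(I-P)^{-1}=2(I-K)^{-1}-(I+P)^{-1}$ on mean-zero functions,
$$|\mathcal E^*(f)-2\mathcal K^*(f)|\le C\|f\|^2,\qquad \mathcal K^*(f)\le C\varepsilon^{-2}\|f\|^2. \tag{3.1}$$
The second bound follows from Proposition 2.2.

**Lemma 3.2.** *For $0<\kappa\le1/2$, the blocks can be partitioned into cells of measure at least $c(\kappa)$ such that $\|\Pi^\perp P\|\le\kappa$. Here $\Pi$ averages over cells and $\Pi^\perp=I-\Pi$.*

*Proof.* The operator $\mathbf 1_{Q_z}P$ has bounded Hilbert–Schmidt norm. So it has at most $C\kappa^{-2}$ singular values above $\kappa$, and the corresponding left singular functions are bounded by $C/\kappa$.

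Partition $Q_z$ by their joint level sets at spacing $\kappa$. Merge into the largest part all parts below a threshold $c(\kappa)$, chosen so that their total measure is at most $\kappa^4$. Each of these singular functions $\phi$ then satisfies $\|\Pi^\perp\phi\|\le C\kappa$. Hence $\|\Pi^\perp\mathbf 1_{Q_z}P\|\le C\kappa$. Sum over $z$ using the bounded range, and rename $\kappa$. ∎

In the rest of this subsection and in the next, **constants do not depend on $\kappa$**.

Let $\mathcal X$ be the range of $\Pi$. For $u\in\mathcal X$, the function $U=\sum_{j\ge0}(\Pi^\perp K)^ju$ satisfies
$$\Pi U=u,\qquad (I-K)U=u-\Pi KU=:Su\in\mathcal X .$$
Thus $\mathcal S(u):=\langle u,Su\rangle=\mathcal K(U)$ is the minimum of $\mathcal K$ among functions with cell averages $u$. Since $\omega_z(u)\le\omega_z(U)$, we obtain
$$\sum_z\omega_z(u)^2\le C\mathcal S(u),\qquad \mathcal S^*(f)=\mathcal K^*(f)\quad(f\in\mathcal X). \tag{3.2}$$

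For a cell $a$ of measure $\nu_a$, let $\delta_a=\mathbf 1_a/\nu_a$. Then $(Su)_a=u_a-\sum_b\nu_b(k_{ab}+t_{ab})u_b$, where
$$k_{ab}=\langle\delta_a,K\delta_b\rangle\ge0,\qquad t_{ab}=\sum_{j\ge1}\langle K\delta_a,(\Pi^\perp K)^j\delta_b\rangle .$$
Because $\|P\delta_b\|\le C$, the $j$th term is at most $C\kappa^j$ in size. It vanishes unless $\mathsf d(a,b)\le Cj$, where cells inherit the distance between their sites. Hence, for each fixed $\theta$,
$$\max_{a,b}e^{\theta\mathsf d(a,b)}|t_{ab}|\to0\quad\text{as }\kappa\to0,\ \text{uniformly in }\varepsilon,\rho,W. \tag{3.3}$$

### 3.2. From nonlocal interactions to short-range interactions

For $0<\tau\le1/2$, define $q_z(u)=\sum_y\tau^{\mathsf d(y,z)}\omega_y(u)$. This is a norm modulo constants, and
$$q_y\le\tau^{-\mathsf d(y,z)}q_z,\qquad q_z\le\omega_z+\tau\sum_{y\sim z}q_y,\qquad\sum_zq_z(u)^2\le C\mathcal S(u). \tag{3.4}$$
The next result is proved in Appendix A.

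**Proposition 3.3.** *There are $N$ and $C$, independent of $\varepsilon,\kappa,\tau$, and subspaces $V_z\subset\mathcal X$ of dimension at most $N$, such that $r_z(u):=\min_{v\in V_z}q_z(u-v)$ satisfies*
$$\sum_zr_z(u)^2\le C\varepsilon^{-1}\|Su\|^2\qquad(u\in\mathcal X).$$

Split every cell into $N+1$ *subcells* of equal measure. Let $\mathcal Y\supset\mathcal X$ be the space of functions constant on subcells. A *network* is a quadratic form on $\mathcal Y$ that is invariant under adding constants. It can be written uniquely as
$$T(v)=\tfrac12\sum_{\alpha\ne\beta}\nu_\alpha\nu_\beta T_{\alpha\beta}(v_\alpha-v_\beta)^2,$$
with symmetric conductances $T_{\alpha\beta}$ of either sign. Put $\|T\|_\theta=\max e^{\theta\mathsf d(\alpha,\beta)}|T_{\alpha\beta}|$. Call $T$ *short* if it joins only subcells that lie in a common $Q_z^+$.

Testing on indicators of subcells gives the following fact.

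> (∗) If a bilinear form satisfies $|\mathcal B(v,v')|\le b\,\omega_z(v)\omega_z(v')$, then $\mathcal B(v,v)$ is a network supported in $Q_z^+$, with conductances bounded by $Cb$.

Let $\mathcal N$ and $T_0$ have conductances $k_{ab}$ and $t_{ab}$, respectively, between subcells of $a$ and $b$. Then
$$\mathcal N(v)+T_0(v)=\mathcal S(\Pi v)+\|\Pi^\perp v\|^2 .$$
The conductances of $\mathcal N$ are at least $c_1$ within each $Q_z^+$.

**Proposition 3.4.** *There are $\theta,c_*>0$ independent of $\kappa$ and $\varepsilon$, a short network $\mathcal F$ with $\|\mathcal F\|_0\le c_1/2$, and a linear map $\operatorname{Loc}$ from networks to short networks, with the following property. If $\|T\|_\theta\le c_*$, then $\|\operatorname{Loc}T\|_0\le c_1/2$, and*
$$\mathcal R=\mathcal N+T_0+\mathcal F+T-\operatorname{Loc}T$$
*satisfies $|\mathcal R^*(f)-\mathcal S^*(f)|\le C\varepsilon^{-1}\|f\|^2$ for every mean-zero $f\in\mathcal X$.*

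*Proof.* **Step 1: local coordinates.** Take an Auerbach basis $(e_z^j)$ of $(V_z,q_z)$ modulo constants. Extend its dual functionals by Hahn–Banach to functionals $\xi_z^j$ on $\mathcal X$ with $|\xi_z^j|\le q_z$. Pad with zeros so that $1\le j\le N$, and put $E_z\zeta=\sum_j\zeta_je_z^j$ for $\zeta\in\mathbb R^N$. Modulo constants, $E_z\xi_z$ is a projection onto $V_z$ of norm at most $N$. Therefore
$$q_z(u-E_z\xi_zu)\le(N+1)r_z(u). \tag{3.5}$$

By (3.4) and (3.5),
$$|\xi_z^iu|\le\omega_z(u)+\tau\sum_{y\sim z}\sum_j|\xi_y^ju|+C\sum_{y\sim z}r_y(u).$$
By Hahn–Banach, a functional dominated by a sum of seminorms is a sum of functionals dominated by the individual seminorms. Hence
$$\Big|\xi_zu-b_zu-\tau\sum_{y\sim z}M_{zy}\xi_yu\Big|\le C\sum_{y\sim z}r_y(u), \tag{3.6}$$
where $b_z$ is linear with $|b_z^i|\le\omega_z$, and the matrices $M_{zy}$ have entries in $[-1,1]$.

**Step 2: storing the coordinates.** In each block choose orthonormal functions $\chi_z^1,\dots,\chi_z^N\in\mathcal Y$, supported in $Q_z$, with $\Pi\chi_z^j=0$ and $|\chi_z^j|\le C$. To do so, repeat the same $N$ orthogonal mean-zero vectors of $\mathbb R^{N+1}$ on every cell of the block.

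For $v\in\mathcal Y$, write $u=\Pi v$ and $\zeta_z(v)=(\langle v,\chi_z^j\rangle)_j$. Define
$$\mathcal F(v)=\sum_z\Big(\Big|\zeta_z-\tau\sum_{y\sim z}M_{zy}\zeta_y-\tau b_zu\Big|^2-|\zeta_z|^2\Big).$$
We have $|\zeta_y(v)|\le C\omega_z(v)$ for $y\sim z$. So (∗) shows that $\mathcal F$ is short and $\|\mathcal F\|_0\le C\tau$, with $C$ independent of $\tau$. Fix $\tau$ so small that $\|\mathcal F\|_0\le c_1/2$ and $\tau\|M\|_{\ell^2\to\ell^2}\le1/2$.

The form $\widehat{\mathcal S}=\mathcal N+T_0+\mathcal F$ equals
$$\widehat{\mathcal S}(v)=\mathcal S(u)+\big(\|\Pi^\perp v\|^2-|\zeta|_{\ell^2}^2\big)+|(I-\tau M)\zeta-\tau bu|_{\ell^2}^2 .$$
The last two terms are nonnegative. For each $u$, both vanish for some $v$ with $\Pi v=u$.

Define the lift $\Phi$ and the local defects $\Delta_z$ by
$$\Phi u=u+\tau\sum_{z,j}(\xi_z^ju)\chi_z^j,\qquad\Delta_z(v)=r_z(u)+\|v-\Phi u\|_{L^2(Q_z^+)} .$$
We have $\|v-\Phi u\|^2=\|\Pi^\perp v\|^2-|\zeta|^2+|\zeta-\tau\xi u|^2$. Apply $I-\tau M$ to $\zeta-\tau\xi u$ and use (3.6). This gives
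$$\sum_z\Delta_z(v)^2\le C\big(\widehat{\mathcal S}(v)-\mathcal S(u)\big)+C\sum_zr_z(u)^2. \tag{3.7}$$

The numbers stored at $z$ predict the whole function $v$ through $v^z:=\tau^{-1}\Phi E_z\zeta_z(v)$. Indeed,
$$v-v^z=(v-\Phi u)+\Phi(u-E_z\xi_zu)+\tau^{-1}\Phi E_z\zeta_z(\Phi u-v).$$
By (3.4), $\omega_y(\Phi u')\le C\tau^{-\mathsf d(y,z)}q_z(u')$ for every $u'\in\mathcal X$. With (3.5), this yields
$$\omega_y(v^z)\le C\tau^{-\mathsf d(y,z)}|\zeta_z(v)|,\qquad\omega_y(v-v^z)\le C\Delta_y(v)+C\tau^{-\mathsf d(y,z)}\Delta_z(v). \tag{3.8}$$

**Step 3: the map Loc.** For subcells $\alpha\subset Q_z$ and $\beta\subset Q_{z'}$, write
$$v_\alpha-v_\beta=\tilde v_\alpha-\tilde v_\beta+(\bar v_z-\bar v_{z'}),\qquad\tilde v_\alpha=v_\alpha-\bar v_z .$$
Expand the squares in $T(v)$. The terms $\tilde v_\alpha^2$ and $\tilde v_\beta^2$ sum to
$$\sum_\alpha\nu_\alpha\Big(\sum_{\beta\ne\alpha}\nu_\beta T_{\alpha\beta}\Big)\tilde v_\alpha^2 .$$
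For $\theta\ge1$ this is a short network with conductances bounded by $C\|T\|_\theta$. We include it in $\operatorname{Loc}T$.

For the remaining terms, fix a shortest path from $z$ to $z'$, of length $l$, and telescope $\bar v_z-\bar v_{z'}$ along it. The pair $(z,z')$ then contributes $O((1+l)^2)$ terms $\mathcal B(v,v)$. Each is linear in $T$ and satisfies
$$|\mathcal B(v,v')|\le C\|T\|_\theta\,e^{-\theta l}\,\omega_y(v)\,\omega_{y'}(v')$$
for some sites $y,y'$ on the path.

Let $y=y_1,\dots,y_p=y'$ be the subpath between these sites. Put $w_0=w_{p+1}=v$ and $w_j=v^{y_j}$ for $1\le j\le p$. Bilinearity gives
$$\mathcal B(v,v)=\Big[\sum_{j=0}^p\mathcal B(w_j,w_{j+1})-\sum_{j=1}^p\mathcal B(w_j,w_j)\Big]+\sum_{j=1}^p\mathcal B(v-w_j,\,w_{j+1}-w_j).$$
We include the bracket in $\operatorname{Loc}T$. By (3.8) and (∗), each of its terms is supported in one $Q_{y_j}^+$ and has conductances at most $C\|T\|_\theta e^{-\theta l}\tau^{-2l}$. In the last sum, both arguments are controlled by defects. Each of its terms is at most $C\|T\|_\theta e^{-\theta l}\tau^{-2l}\max_j\Delta_{y_j}(v)^2$.

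Only $O((1+l)^{2d})$ of the chosen paths of length $l$ pass through a given site. Take $\theta=1+2\log(1/\tau)$ and sum over all pairs. We obtain
$$\|\operatorname{Loc}T\|_0\le C\|T\|_\theta,\qquad|(T-\operatorname{Loc}T)(v)|\le C\|T\|_\theta\sum_z\Delta_z(v)^2. \tag{3.9}$$

**Step 4: comparison of minima.** Let $Su_0=f$, and set
$$\mathcal G(v)=\widehat{\mathcal S}(v)-2\langle f,v\rangle+\mathcal S^*(f)=\big(\widehat{\mathcal S}(v)-\mathcal S(u)\big)+\mathcal S(u-u_0).$$
Its minimum is zero. Since $r_z(u)\le r_z(u_0)+q_z(u-u_0)$, Proposition 3.3, (3.4) and (3.7) give
$$\sum_z\Delta_z(v)^2\le C\mathcal G(v)+C\varepsilon^{-1}\|f\|^2 .$$
For small $c_*$, (3.9) therefore implies
$$|\mathcal R(v)-\widehat{\mathcal S}(v)|\le\tfrac12\mathcal G(v)+C\varepsilon^{-1}\|f\|^2 .$$
Finally, $\mathcal S^*(f)-\mathcal R^*(f)=\inf_v[\mathcal G+\mathcal R-\widehat{\mathcal S}](v)$, which proves the claim. ∎

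### 3.3. From the network to the local energy

The next proposition is the only step that needs $d\ge3$. It is proved in Appendix B. Constants may now depend on $\kappa$.

**Proposition 3.5.** *Fix $\kappa,\theta,\delta,C_2>0$. There is a linear surjection $J:H^1(\Omega)\to\mathcal Y$, with $\|v-Jv\|\le C\|\nabla v\|$, for which the following holds. Let $\mathcal Q$ be a network whose conductances lie in $[0,C_2]$ and vanish when $\mathsf d>C_2$. Then there is a coefficient $C^{-1}\le D\le C$, constant on voxels of a fixed side $h$, such that the network*
$$\mathcal R_{\mathcal Q}(y)=\min\Big\{\int D|\nabla v|^2dx:\ Jv=y\Big\}$$
*depends continuously on $\mathcal Q$ and satisfies $\|\mathcal R_{\mathcal Q}-\mathcal Q\|_\theta\le\delta$. The constants $h$ and $C$ are independent of $\varepsilon$.*

*Proof of Theorem 3.1.* Take $\theta$ and $c_*$ from Proposition 3.4. By (3.3), we can fix $\kappa$ so that $\|T_0\|_\theta\le c_*/2$.

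Let $X$ range over the compact convex set of short networks with $\|X\|_0\le c_1/2$. The network $\mathcal Q_X=\mathcal N+\mathcal F+X$ has bounded nonnegative conductances and bounded range. Apply Proposition 3.5 with $\delta=c_*/2$, and put
$$T_X=\mathcal R_{\mathcal Q_X}-\mathcal Q_X-T_0 .$$
Then $\|T_X\|_\theta\le c_*$, so $X\mapsto-\operatorname{Loc}T_X$ maps this set continuously into itself. At a Brouwer fixed point,
$$\mathcal R:=\mathcal R_{\mathcal Q_X}=\mathcal N+T_0+\mathcal F+T_X-\operatorname{Loc}T_X .$$
Proposition 3.4 and (3.2) give $|\mathcal R^*(\Pi f)-\mathcal K^*(\Pi f)|\le C\varepsilon^{-1}\|f\|^2$ for every mean-zero $f$.

Let $\mathcal D(v)=\int D|\nabla v|^2dx$. We have $\|v-\Pi v\|^2\le C\mathcal K(v)$ and $\|v-\Pi Jv\|^2\le C\mathcal D(v)$. The square roots of the dual forms are dual norms, so
$$|\mathcal K^*(f)^{1/2}-\mathcal K^*(\Pi f)^{1/2}|+|\mathcal D^*(f)^{1/2}-\mathcal R^*(\Pi f)^{1/2}|\le C\|f\|.$$
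All four square roots are $O(\varepsilon^{-1}\|f\|)$. Together with (3.1), this gives
$$|\mathcal E^*(f)-(\mathcal D/2)^*(f)|\le C\varepsilon^{-1}\|f\|^2 .$$

A source $f\rho\,dx$ equals $\tilde f\,d\nu$, with comparable norms. Returning to the original unit of length multiplies the bound by a constant times $\varepsilon^2$. Hence $|\langle f,(G-G_{D/2})f\rangle_\rho|\le C\varepsilon\|f\|_{L^2(\rho)}^2$. Since $G-G_{D/2}$ is self-adjoint, the theorem follows. ∎

### 3.4. Spectrum and reaction–diffusion dynamics

**Corollary 3.6.** *Assume the hypotheses of Theorem 3.1, and let $D$ be its coefficient.*

1. *In the graph case, $|\lambda_k(L_n)^{-1}-\lambda_k(\mathcal L_D)^{-1}|\le C\varepsilon$ for $2\le k\le n$.*
2. *Let $F$ be Lipschitz. Let $u_t=-Lu+F(u)$ and $v_t=-\mathcal L_Dv+F(v)$, with common initial value $u_0$. Then, for $0<t\le t_1$,*
$$\|u(t)-v(t)\|_{L^2(\rho)}\le C(t_1,\operatorname{Lip}F)\,\varepsilon\,t^{-1/2}\,\mathcal E(u_0)^{1/2}.$$

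Part 2 includes the Fisher–KPP model of [20] when $0\le u_0\le1$, because both solutions then stay in $[0,1]$.

*Proof.* On the orthogonal complement of the graph functions, $\|G\|\le C\varepsilon^2$. So part 1 follows from the min–max principle.

On mean-zero functions,
$$(z+L)^{-1}-(z+\mathcal L_D)^{-1}=(I+zG_D)^{-1}(G-G_D)(I+zG)^{-1}.$$
On the rays $\arg z=\pm3\pi/4$, the first factor is bounded and $\|(I+zG)^{-1}\phi\|\le C|z|^{-1/2}\mathcal E(\phi)^{1/2}$. Integrating against $e^{zt}$ gives
$$\|(e^{-tL}-e^{-t\mathcal L_D})\phi\|\le C\varepsilon t^{-1/2}\mathcal E(\phi)^{1/2}.$$
This holds for every $\phi$, since both semigroups fix constants.

Because $\mathcal E(F(u))\le(\operatorname{Lip}F)^2\mathcal E(u)$, Duhamel's formula gives $\mathcal E(u(t))\le e^{2t\operatorname{Lip}F}\mathcal E(u_0)$. Subtract the two Duhamel formulas and apply the semigroup estimate to $u_0$ and to $F(u(s))$. Gronwall's inequality completes the proof. ∎

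## 4. Growing Contrast in the Plane

Let $\Omega\subset\mathbb R^2$ be a disc of area one, and let $\rho=1$. Write $L^g_\varepsilon$ for the operator of the large-sample energy $I_\varepsilon$ with density $g$. By a *Markov model* we mean a self-adjoint operator $\mathcal A\ge0$ on $L^2(\Omega)$ with compact resolvent, such that $e^{-t\mathcal A}$ preserves positivity and constants. Examples include anisotropic diffusions, fractional powers of the Neumann Laplacian, and diffusions with long-range jumps.

**Theorem 4.1.** *Let $\Theta_\varepsilon\ge1$. The following are equivalent as $\varepsilon\to0$.*

(a) *For every Markov model $\mathcal A$, there are Borel densities $g_\varepsilon$ with $\sup g_\varepsilon/\inf g_\varepsilon\le\Theta_\varepsilon$ and*
$$\|(I+L_\varepsilon^{g_\varepsilon})^{-1}-(I+\mathcal A)^{-1}\|_{L^\infty\to L^2}\to0 .$$

(b) $\Theta_\varepsilon/\sqrt{\log(1/\varepsilon)}\to\infty$.

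The proof is in Appendix C. Crossing paths in the plane meet, so $d_g$ alone cannot keep two channels apart. Conductance, however, depends on the masses of the communicating sets as well as on their distance. Unequal masses let two currents cross at scale $\varepsilon$ with vanishing interference. The threshold is the cost of carrying this separation through $\log(1/\varepsilon)$ scales.

## 5. Conclusion

For $d\ge3$, scalar diffusion equations of bounded contrast reproduce every ε-graph satisfying Assumption 2.1 to first order. Neither anisotropic nor nonlocal terms are needed at that accuracy. On the planar disc, Theorem 4.1 identifies the contrast at which scalar connectivity generates all Markov models.

Theorem 3.1 is an existence result, and its constants are large. It guarantees that the best fit to the graph's solution operator among such voxel coefficients has error $O(\varepsilon)$, but it gives no efficient algorithm. Whether it holds for $d=2$ remains open here.

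## Appendix A. Proof of Proposition 3.3

Put $R=\varepsilon^{-1/(d+4)}$ and $B_r=B_r(z)$. Let $\mathcal K_B$ be the part of $\mathcal K$ coming from pairs in $B\times B$.

**Harmonic functions.** Suppose that $(I-K)h=0$ on $B_R$. For a cutoff $\varphi$ supported in $B_R$,
$$\mathcal K(\varphi h)=\tfrac12\iint K(x,y)h(x)h(y)(\varphi(x)-\varphi(y))^2\,d\nu\,d\nu .$$
Hence $\mathcal K_{B_{2r}}(h)\le Cr^{-2}\|h\|^2_{B_{6r}}$ for $\sqrt R\le r\le R/6$.

For a small fixed $s$, cover $B_r$ by at most $m=m(s)$ balls of radius $sr$ whose $C_\Omega$-dilates have bounded overlap. If $h$ has mean zero on each of them, Proposition 2.2 gives $\|h\|_{B_r}\le Cs\|h\|_{B_{6r}}$. Fix $s$ so that $Cs\le\gamma:=6^{-4(d+3)}$. On these harmonic functions, restriction from $L^2(B_{6r})$ to $L^2(B_r)$ then has norm at most $1$ and $(m+1)$st singular value at most $\gamma$.

Compose $j$ such restrictions, where $\sqrt R\le r_*:=6^{-j}R<6\sqrt R$. The product of the first $2m$ singular values is the norm of an exterior power, so it is submultiplicative. The $2m$th singular value of the composition is therefore at most $\gamma^{j/2}\le CR^{-d-3}$.

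Thus there is a subspace $V\subset L^2(B_{r_*})$ of dimension at most $N=2m$ with the following property. For every such $h$, its orthogonal projection $v$ onto $V$ satisfies
$$\|h-v\|_{B_{r_*}}\le CR^{-d-3}\|h\|_{B_R}.$$
Extend the elements of $V$ by zero, and set $V_z=\Pi V$.

**General functions.** Let $f=Su$, and take $U$ with $\Pi U=u$ and $(I-K)U=f$. Let $w$ vanish outside $B_R$ and solve $(I-K)w=f$ on $B_R$. Since $w$ vanishes on a fixed fraction of $B_{2R}$, Proposition 2.2 gives $\|w\|\le CR^2\|f\|_{B_R}$.

Let $c$ be the mean of $U$ on $B_R$. Then $h=U-c-w$ is harmonic there, and
$$\|h\|_{B_R}\le CR\,\mathcal K_{B_{C_\Omega R}}(U)^{1/2}+CR^2\|f\|_{B_R}.$$
Take $v$ as above. In $q_z(u-\Pi v)$, separate the sites with $Q_y^+\subset B_{r_*}$ from the rest. Using $\tau\le1/2$ and $\|v\|\le\|h\|_{B_R}$, we get
$$r_z(u)\le CR^2\|f\|_{B_R}+CR^{-d-2}\mathcal K_{B_{C_\Omega R}}(U)^{1/2}+\sum_{\mathsf d(y,z)\ge c\sqrt R}2^{-\mathsf d(y,z)}\omega_y(u).$$
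Square and sum over $z$. The balls overlap $O(R^d)$ times, so by (3.2),
$$\sum_zr_z(u)^2\le CR^{d+4}\|f\|^2+CR^{-d-4}\mathcal K(U).$$
By (3.1), $\mathcal K(U)\le C\varepsilon^{-2}\|f\|^2$. Both terms are therefore at most $C\varepsilon^{-1}\|f\|^2$. ∎

## Appendix B. Proof of Proposition 3.5

**Geometry.** Let $z_\alpha$ be the site of the subcell $\alpha$, and put $R_1=3C_2+2$. Take a grid of closed cubes of small side $s$. Call a cube *deep* if its centre lies in $\Omega$ at distance at least $3\sqrt d\,C_\Omega s$ from $\partial\Omega$.

By Section 2.2, every point of $\Omega$ is within $Cs$ of a deep cube. Moreover, the deep cubes meeting $B_{R_1}(z)$ belong to a face-connected family $\mathcal C_z$ of cubes contained in $B_{R_2}(z)$. The radius $R_2$ does not depend on $s$.

Give the subcells colours $o_\alpha\in\{4,8,\dots,4m\}$ that are distinct whenever $|z_\alpha-z_\beta|\le3R_2$. The number $m$ does not depend on $s$. Divide each cube into voxels of side $h=s/(4m+4)$, indexed by $\{0,\dots,4m+3\}^d$.

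In each cube of $\mathcal C_{z_\alpha}$, take the voxels with at least $d-1$ indices equal to $o_\alpha$. Let $\Gamma_\alpha$ be their union. It is connected. Since $2(d-1)>d$, different sets $\Gamma_\alpha$ are at least three voxels apart.

For each unordered pair with $\mathsf d(\alpha,\beta)\le C_2$, choose a cube common to both families. In it, follow the path of voxels
$$\text{from }(o_\beta,o_\alpha,o_\alpha,\dots,o_\alpha)\subset\Gamma_\alpha\quad\text{to}\quad(o_\beta,o_\alpha,o_\beta,\dots,o_\beta)\subset\Gamma_\beta,$$
changing the indices $3,\dots,d$ one at a time. The first two indices keep this path away from all other paths and all other sets $\Gamma_{\alpha'}$. Call its first voxel outside $\Gamma_\alpha$ the *bridge*, and add the later voxels to $\Gamma_\beta$.

The enlarged sets remain at $\ell^\infty$ distance at least $h$ from each other. Each bridge meets its two sets in opposite faces. Locally, each $\Gamma_\alpha$ is a union of rows through one voxel, and so is star-shaped with respect to that voxel. Its interior is therefore a connected Lipschitz domain. Only finitely many shapes occur, so the extension, trace and Poincaré constants are uniform.

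Let $\Gamma=\bigcup\Gamma_\alpha$. Define $(Jv)_\alpha$ as the Lebesgue mean of $v$ on $\Gamma_\alpha$. The local Poincaré inequality gives $\|v-Jv\|\le C\|\nabla v\|$.

**The coefficient.** Put $c_{\alpha\beta}=\nu_\alpha\nu_\beta\mathcal Q_{\alpha\beta}$. For large $\Lambda_1$, set
$$D=\Lambda_1\ \text{on }\Gamma,\qquad D=\Lambda_1^{-1}+c_{\alpha\beta}h^{2-d}\ \text{on the bridge }\alpha\beta,\qquad D=\Lambda_1^{-1}\ \text{elsewhere}.$$
Then $\mathcal R_{\mathcal Q}$ depends continuously on $\mathcal Q$. Below, constants do not depend on $\Lambda_1$.

Write $\mathcal D(v,v')=\int D\nabla v\cdot\nabla v'$ and $\phi_\alpha=(1-h^{-1}\operatorname{dist}_\infty(\cdot,\Gamma_\alpha))_+$. This function is affine on the bridges of $\alpha$ and vanishes on all other bridges. Hence
$$\mathcal D(\phi_\alpha,v)=\Lambda_1^{-1}\int\nabla\phi_\alpha\cdot\nabla v+\sum_\beta c_{\alpha\beta}(v_{\alpha\beta}-v_{\beta\alpha}), \tag{B.1}$$
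where $v_{\alpha\beta}$ is the mean of $v$ on the face of the bridge that lies in $\Gamma_\alpha$. In particular, $\mathcal D(\phi_\alpha,\phi_\beta)=-c_{\alpha\beta}+O(\Lambda_1^{-1})$ for $\beta\ne\alpha$, and the error has bounded range.

**Decay.** Fix $\alpha$. The minimizer with $Jv=\mathbf 1_\alpha$ is $\phi_\alpha+w$, where $w\in\ker J$ and
$$\mathcal D(w,v)=-\mathcal D(\phi_\alpha,v)\qquad(v\in\ker J). \tag{B.2}$$
Choose $\theta'$ so that $\theta\,\mathsf d(y,z)\le\theta'|y-z|$ for all sites. Put $\psi=\theta'|\cdot-z_\alpha|$ and
$$A^2=\sum_\beta e^{2\psi(z_\beta)}\int_{\Gamma_\beta}|\nabla w|^2,\qquad B^2=\int_{\Omega\setminus\Gamma}e^{2\psi}D|\nabla w|^2 .$$

Extend $w|_{\Gamma_\beta}$ and multiply by $\phi_\beta$. This gives $w_\beta\in\ker J$ with $\|w_\beta\|_{H^1}\le C\|\nabla w\|_{\Gamma_\beta}$. Testing (B.2) with $\sum_\beta e^{2\psi(z_\beta)}w_\beta$ yields
$$\Lambda_1A\le C(B+1). \tag{B.3}$$

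The function $w'=w-\sum_\beta w_\beta$ vanishes on $\Gamma$. Every ball $B_{Cs}(x)$ contains a voxel of $\Gamma$, and $w'$ vanishes on a face of each bridge. Apply the Poincaré inequality separately to the constant part $\Lambda_1^{-1}$ of $D$ and to each bridge. For $s\le1/\theta'$, this gives
$$\int e^{2\psi}D|w'|^2\le C_ms^2\int e^{2\psi}D|\nabla w'|^2,$$
with $C_m$ independent of $s$. Fix $s$ so that $\theta's\sqrt{C_m}\le1/4$. Then
$$\mathcal D(w',e^{2\psi}w')\ge\tfrac12\int e^{2\psi}D|\nabla w'|^2 .$$

Now test (B.2) with $e^{2\psi}w'$. The face terms in (B.1) vanish, so $B\le C(A+\Lambda_1^{-1/2})$. Together with (B.3), this gives $A\le C\Lambda_1^{-1}$ and $B\le C\Lambda_1^{-1/2}$ for large $\Lambda_1$. By (B.1) and the trace inequality,
$$|\mathcal D(w,\phi_\beta)|\le Ce^{-\psi(z_\beta)}(\Lambda_1^{-1/2}B+A)\le C\Lambda_1^{-1}e^{-\psi(z_\beta)} .$$

The $\alpha\beta$ conductance of $\mathcal R_{\mathcal Q}$ is $-\mathcal D(\phi_\alpha+w,\phi_\beta)/(\nu_\alpha\nu_\beta)$, and the measures $\nu_\alpha$ are bounded below. Thus $\|\mathcal R_{\mathcal Q}-\mathcal Q\|_\theta\le C/\Lambda_1$, which is at most $\delta$ for large $\Lambda_1$. ∎

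## Appendix C. Proof of Theorem 4.1

Write $m=\log(1/\varepsilon)$ and $\Theta=\Theta_\varepsilon$. A *finite model* consists of a partition of $\Omega$ into convex sets $A_i$ and conductances $c_{ij}\ge0$. Its resolvent sends $f$ to the minimizer of
$$\sum_{i<j}c_{ij}(u_i-u_j)^2+\|u-f\|^2$$
among functions constant on each $A_i$.

Resolvents of finite models and of Markov models have the same closure in operator norm. In one direction, replace $\mathcal A$ by $\lambda(I-\Pi P_\lambda\Pi)$, where $P_\lambda=\lambda(\lambda+\mathcal A)^{-1}$. Take $\lambda$ large, and then let $\Pi$ average over a fine grid. In the other direction, add fast reflected Brownian motion within each $A_i$ to the jumps between the sets. We may therefore use finite models in (a).

### C.1. Sufficiency

Decreasing $\Theta$ if necessary, assume $\Theta\le m$ and $\Theta^2/m\to\infty$. Put $k=\Theta^{1/20}$, $\bar g=k^{10}$ and $\underline g=k^{-10}$.

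**Construction.** Fix $\delta>0$. Choose compact convex polygons in the interiors of the $A_i$, of total area at least $1-\delta$. Whenever $c_{ij}>0$, join polygons $i$ and $j$ by a thin polygonal wire through the gaps. Arrange that wires meet only in pairs and at right angles.

Cut each wire at its crossings and at one further point, its *resistor*. Call all these points *hubs*. Near a hub, shape each piece of wire as a sector of opening $1/10$, called an *arm*. We obtain finitely many connected Lipschitz *conductors* that touch only at hubs. Label each conductor by the polygon on its side of the resistor.

Set $g=\bar g$ outside the conductors and $g=\underline g$ on them, except near the hubs. On an arm, $g$ depends only on the distance $r$ to the hub. Put $t(r)=\varepsilon^{-1}\int_0^rg$. For $t>1$ we keep $g=\underline g$, and for $t\le1$ we prescribe:

| Arm | Value of $1/g$ |
|---|---|
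| Crossing, arm 1 | $k^{-2}$ for $t\le0.8$, then $k^3$ |
| Crossing, arm 2 (opposite arm 1) | $k^{-2}$ |
| Crossing, arms 3 and 4 | $k^{-4}$ for $t\le0.3$, then $k$ |
| Resistor $ij$, both arms | $k^{-1}$ for $t\le0.3$, then $\lambda_{ij}$ |

The constant $\lambda_{ij}$ is defined by
$$c_{ij}=\frac{\lambda_{ij}^4}{50\sigma_\eta}\iint_{s,s'>0}\eta(0.6+s+s')\,ss'\,ds\,ds' .$$

For each arm, consider $\varepsilon\min(t(r),2)$ times an angular cutoff that equals one on the doubled sector and vanishes outside the tripled sector. Near the hub this function is $1$-Lipschitz for $d_g$, because its gradient outside the arm is $O(k^4)\ll\bar g$. Points in different doubled sectors therefore interact only if $t(x)+t(y)<1$. For such points in the arms themselves, $d_g(x,y)=\varepsilon(t(x)+t(y))$.

**Upper bound.** Given values $u_i$, choose $\phi$ equal to $u_i$ near the conductors labelled $i$ and on their doubled sectors. Take $\phi$ Lipschitz away from the hubs, and a Lipschitz function of the angle near each hub.

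Pairs with $|x-y|\le C\varepsilon/\bar g$ contribute $O(m\Theta^{-2})=o(1)$ to $I_\varepsilon[\phi]$. In every other interacting pair, both points lie within $\varepsilon/\bar g$ of the conductors. Such a pair contributes only near a hub, in one of three ways.

* One point is within $C\varepsilon/\bar g$ of the hub. The other then has $t\le1+Ck^{-6}$, so $r\le C\varepsilon k^4$. The contribution is $O(k^{-12})$.
* The points belong to different wires at a crossing. By the table, $t(x)+t(y)<1$ confines their radii either to $(\varepsilon k^{-2},\varepsilon k)$ or to $(\varepsilon k^3,\varepsilon k^{-4})$, as upper bounds. The contribution is $O(k^{-2})$.
* The points lie on opposite sides of a resistor. The fringe outside the arms has area $O(\varepsilon^2/\bar g)$, so the contribution tends to $c_{ij}(u_i-u_j)^2$.

Hence $I_\varepsilon[\phi]\to\sum_{i<j}c_{ij}(u_i-u_j)^2$.

**Lower bound.** Suppose $|u|\le1$ and $I_\varepsilon[u]\le1$. Apply Proposition 2.2 inside the conductors with $s\asymp\varepsilon/\underline g$. Along a subsequence, $u$ tends to a constant on each conductor.

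In an arm, let $Y=\{1.005<t<1.01\}$, which has area comparable to $\varepsilon^2\Theta$. Chain the same inequality through $O(m)$ dyadic annular sectors. The mean $u_Y$ differs from the mean over the bulk of the conductor by $O(\sqrt m/\Theta)=o(1)$.

Since $g$ is nonincreasing along the arm, an angular move at $x$ costs at most $\varepsilon t(x)/10$. Every point of the arm with $0.05\le t\le1$ is therefore within $d_g$-distance $0.97\varepsilon$ of all of $Y$. Consequently
$$\varepsilon^{-2}\int_{0.05\le t\le1}|u-u_Y|^2\le C\Theta^{-1}=Ck^{-20}. \tag{C.1}$$

At a crossing, pair the set $\{0.8<t<0.85\}$ in arm 1 with $\{0.05<t<0.1\}$ in arm 2. Pair the sets $\{0.3<t<0.4\}$ in arms 3 and 4. Each set has area at least $c\varepsilon^2k^{-4}$, so its mean is $u_Y+o(1)$ by (C.1). Each pair has total conductance at least $ck^2$, so its two means have the same limit.

Thus all conductors labelled $i$ have one limiting value $u_i$. Applying (C.1) at the resistors gives $\liminf I_\varepsilon[u]\ge\sum_{i<j}c_{ij}(u_i-u_j)^2$.

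**Resolvents.** Let $|f_\varepsilon|\le1$, and pass to a subsequence with weak limit $f$. The function $u=(I+L^g_\varepsilon)^{-1}f_\varepsilon$ satisfies $|u|\le1$ and $I_\varepsilon[u]\le1$, and it minimizes $I_\varepsilon[u]+\|u\|^2-2\langle f_\varepsilon,u\rangle$. By the two bounds, $(u_i)$ minimizes the finite-model functional up to $O(\delta)$. Strong convexity shows that the resolvents differ by at most $C\sqrt\delta+o(1)$ in the $L^\infty\to L^2$ norm. Letting $\delta\to0$ slowly proves (a).

### C.2. Necessity

Suppose $\Theta^2\le C_0m$ along a sequence. Take the finite model on six equal sectors $A_i$ with jump rate $a$ along the edges of the complete bipartite graph $K_{3,3}$. We show that it is not a limit when $a$ is small in terms of $C_0$ and $\eta$.

Assume that it is a limit. If $\underline g\to\infty$ along a subsequence, the resolvents tend strongly to the identity. If $\bar g\to0$, they tend to the projection onto constants. Neither is possible, so $\underline g$ and $\bar g$ lie within a factor $O(\sqrt m)$ of $1$. Put $r_0=\varepsilon/\bar g$, $r_1=\varepsilon/\underline g$ and $L=L^g_\varepsilon$.

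**A Harnack inequality at the jump scale.** Let $h=(I+L)^{-1}f$ with $0\le f\le1$, defined pointwise by its equation. We claim that
$$h(y)\le C_1h(x)+o(1)\qquad\text{for }|x-y|\le2r_1, \tag{C.2}$$
where $C_1\ge1$ depends only on $C_0$ and $\eta$.

Fix $0<b\le1$, and put $w=h+b$ and $v=\log w$. Let $\varphi$ be the logarithmic cutoff about $x$ between the radii $\varepsilon^{1/2}$ and $\varepsilon^{1/4}$. Test $Lw\ge-w$ with $\varphi^2/w$. The expression
$$(w(y)-w(y'))\big(\varphi(y)^2/w(y)-\varphi(y')^2/w(y')\big)$$
is always at most $(\varphi(y)-\varphi(y'))^2$. Where both cutoff values equal one, it is at most $-(v(y)-v(y'))^2$. So the energy of $v$ within $B_{\sqrt\varepsilon}(x)$ is at most $I_\varepsilon[\varphi]+\|\varphi\|^2\le C\underline g^{-4}/m$.

Average over radii $r\in[\varepsilon^{3/4},\varepsilon^{1/2}/2]$, on which $\int dr/r\asymp m$. For some such $r$, the energy of $v$ in the band $\{||y-x|-r|<10r_1\}$ is at most $C\underline g^{-4}m^{-2}r_1/r$.

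The circle of radius $r$ meets $\Omega$ in a connected arc. Cover it by a chain of $O(r/r_1)$ balls of radius $5r_1$, with centres on the arc at spacing $r_1$. By Proposition 2.2, the variances of $v$ on these balls sum to at most
$$C\Theta^4m^{-2}r_1/r\le Cr_1/r .$$
By Cauchy–Schwarz, the means of $v$ on any two of the balls differ by at most $C$.

Now let $y\in\Omega$ lie in the layer $r\le|y-x|\le r+r_1$. Then $B_{r_1}(y)$ is contained in one of the balls. By the equation, $h(y)$ equals, up to $o(1)$, an average of $h$ over $B_{r_1}(y)$ with density at most $Cr_0^{-2}$. Hence $w(y)$ differs from the exponential of that ball's mean by $O(\Theta\sqrt{r_1/r})+o(1)=o(1)$. On the layer, therefore, $\sup w\le C_1\inf w+o(1)$.

Inside $B_r(x)$, the function $h$ differs from the harmonic extension of its layer values by at most $\Upsilon$, where $L\Upsilon=1$ in $B_r(x)$ and $\Upsilon=0$ outside. Proposition 2.2 gives $\|\Upsilon\|\le C\bar g^4r^3$. The equation then gives $\sup\Upsilon\le C\|\Upsilon\|/r_0+o(1)=o(1)$. The maximum principle, followed by $b\to0$, proves (C.2).

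**A drawing of $K_{3,3}$.** Run the reversible jump process $X$ generated by $-L$ from a uniform starting point until an independent exponential time $\mathsf e$ of mean one. Let $h_j(x)=\mathbb P_x(X_{\mathsf e}\in A_j)$, so that $\sum_jh_j=1$. Uniformly over measurable $E\subset A_i$ and $E'\subset A_j$,
$$\mathbb P(X_0\in E,\ X_{\mathsf e}\in E')=6\pi_{ij}|E||E'|+o(1). \tag{C.3}$$
Here $\pi_{ii}=1-O(a)$, $\pi_{ij}=a+O(a^2)$ for adjacent $i,j$, and $\pi_{ij}=O(a^2)$ otherwise.

Put $s=1/(10C_1)$. By the strong Markov property,
$$\mathbb P(X_0\in A_i,\ h_l(X_t)\ge s\text{ for some }t\le\mathsf e)\le\pi_{il}/s+o(1). \tag{C.4}$$
For a set $I$ of indices, let $O_I=\{h_l<s\text{ for all }l\notin I\}$. Its *components* are the classes joined by chains with steps of length at most $r_1$. There are finitely many of them.

By (C.4), $|A_i\setminus O_{\{i\}}|=O(a)$. By (C.3) and (C.4), every union $E$ of components of $O_{\{i\}}$ satisfies $|E\cap A_i|\,|A_i\setminus E|=O(a)$. Adding components one at a time shows that a single component $E_i$ covers all but $O(a)$ of $A_i$.

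Let $i$ and $j$ be adjacent. By (C.3), the process runs from $E_i\cap A_i$ to $E_j\cap A_j$ with probability at least $a/10$. Since $K_{3,3}$ has no triangles, every other index is nonadjacent to $i$ or to $j$. By (C.4) and time reversal, the probability of making this passage and leaving $O_{\{i,j\}}$ is $O(a^2)$. For small $a$, some chain in $O_{\{i,j\}}$ therefore joins $E_i$ to $E_j$.

Choose a base point in each $E_i$. Extend the chains to these points within the $E_i$, and interpolate linearly. This gives a drawing of $K_{3,3}$ in the plane. By the van Kampen–Hanani–Tutte theorem [19], every such drawing has two intersecting edges $ij$ and $i'j'$ with no common endpoint.

Hence there are $x\in O_{\{i,j\}}$ and $y\in O_{\{i',j'\}}$ with $|x-y|\le2r_1$. By (C.2),
$$1=\sum_lh_l(y)\le4s+2C_1s+o(1)\le0.6+o(1),$$
a contradiction. Thus (a) implies (b). ∎
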